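\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\textbf{A Short Proof of the ERP Bound for Fixed-$\boldsymbol b$
HAR Tests Under Nonstationarity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, in the Gaussian location model, the distribution function of the
fixed-$b$ $t$-statistic is Lipschitz in the covariance of the errors, measured
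in a weak norm. The proof consists of differentiating one determinant. It yields
the bound $O((Th_1h_2)^{-1/2})$ of Casini (2021) on the error in rejection
probability (ERP) under nonstationarity, without cumulant expansions and without
the requirement that $b$ be small. It also shows that the printed statement of
that bound needs a correction. The original proof presumes that the local
long-run variance estimator converges at the stated rate, and we give an example
that satisfies all printed hypotheses but violates the conclusion. We prove the
bound under the rates that the original proof presumes, for the original
estimator under corrected bandwidth conditions, and for a recentered estimator
under the original bandwidth conditions.
\end{abstract}

\noindent\textbf{JEL Classification}: C12, C22\\
\textbf{Keywords}: Fixed-$b$, Gaussian comparison, HAR inference, Long-run
variance, Nonstationarity.

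\section{Introduction}

Heteroskedasticity and autocorrelation robust (HAR) tests studentize an estimator
by a kernel estimate of its long-run variance (LRV). In the fixed-$b$ approach of
Kiefer, Vogelsang and Bunzel (2000) and Kiefer and Vogelsang (2002, 2005), the
bandwidth is a fraction $b$ of the sample size $T$, and the randomness of the LRV
estimate survives in the limit. The theoretical case for this approach rests on
its error in rejection probability (ERP). In the stationary Gaussian location
model, Jansson (2004) bounded the ERP by $O(T^{-1}\log T)$. Sun, Phillips and Jin
(2008) obtained $O(T^{-1})$ for small enough $b$. Zhang and Shao (2013) removed
the restriction on $b$ for a class of smooth kernels, which excludes the Bartlett
kernel.

When second moments change over time, the limit depends on their path
[see Demetrescu, Hanck and Kruse (2016) and Casini (2021)]. Casini proposed to
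simulate the limit after estimating the local LRV with a lag bandwidth $h_1$ and
a time bandwidth $h_2$. His main theorem (Theorem 4.1 there) states that the
simulated distribution is within $O((Th_1h_2)^{-1/2})$ of the exact one. His
proof, the only one known to us, follows Sun et al. (2008). It passes to the GLS
estimator, estimates cumulants of all orders, converts them to moments by sums
over partitions, and sums an infinite Taylor series. The last step is the reason
that $b$ must be small.

We replace all of this by one inequality for finite Gaussian vectors. The event
$\{|t|\le z\}$ says that a quadratic form is nonnegative. Along the segment
between two covariance matrices, the logarithmic derivative of the characteristic
function of this form is proportional to $\tr(\mathsf R\Delta)$, where $\Delta$
is the difference of the matrices and $\mathsf R$ is a resolvent. The entries of
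$\mathsf R$ are Lipschitz in rescaled time, uniformly in $z$. Hence $\Delta$ only
has to be small when summed against Lipschitz functions. Serial correlation,
discretization and estimation error are all small in this sense, so one argument
handles the three of them. The resulting inequality holds under Casini's
assumptions and for every $b\in(0,1]$.

Casini's theorem cannot be proved exactly as printed, because it is false for
some of the bandwidths that it allows. His time window is one-sided, which
produces a bias of order $h_2$, whereas his bandwidth condition only controls
$h_2^2$. We give a counterexample with independent errors and one break in
variance. We establish his rate in three forms. The first assumes the convergence
rates that his proof takes as given. The second concerns his estimator, puts no
further condition on the data, and corrects the bandwidth condition. The third
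keeps his bandwidth condition, recenters the estimator, and asks that the local
LRV have bounded variation. The last two use mild regularity conditions on the
smoothing kernels.

The tools are classical. Fourier inversion for Gaussian quadratic forms is as in
Gil-Pelaez (1951) and Imhof (1961), and interpolation between covariances is as
in Slepian (1962). The closest inequality is that of G\"otze, Naumov, Spokoiny
and Ulyanov (2019), who compare Gaussian probabilities of balls through the
nuclear norm. As in their work, a few large eigenvalues make the constant
independent of the dimension. Our sets are cones and our norm is different, and
we do not use their theorem. The Berry--Esseen bounds of Cai, Lu and Zhang (2026)
and Jirak and Wu (2026) concern bandwidths of order $o(T)$, for which the limit
is normal.

Section \ref{s:model} sets out the regression model. Section \ref{s:limit}
rederives the fixed-$b$ limit. Section \ref{s:erp} states the ERP bounds and
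Section \ref{s:sharp} the counterexample. Section \ref{s:concl} concludes. All
proofs are in the Appendix.

\section{HAR Tests in the Linear Regression Model}\label{s:model}

Let $y_t=x_t'\beta_0+e_t$ for $t=1,\dots,T$, with $\beta_0\in\R^p$. Let
$\wh\beta$ be the OLS estimator and $\wh e_t$ the residuals. Put $V_t=x_te_t$,
$\wh V_t=x_t\wh e_t$ and $S_m=\sum_{t\le m}V_t$. The law of the data may depend
on $T$. Let $W$ be a standard $p$-dimensional Wiener process.

\begin{assumption}\label{a:fclt}
$T^{-1/2}S_{\lfloor Tr\rfloor}\Rightarrow Z(r)=\int_0^r\Sigma(u)\,dW(u)$, where
$\Sigma$ is bounded and continuous almost everywhere.
\end{assumption}

\begin{assumption}\label{a:Q}
$T^{-1}\sum_{t\le Tr}x_tx_t'\to\int_0^rQ(u)\,du$ in probability, uniformly in
$r$, where $Q$ is bounded and $\overline Q=\int_0^1Q(u)\,du$ is nonsingular.
\end{assumption}

The local LRV is $\Omega(u)=\Sigma(u)\Sigma(u)'$. For an even kernel $K$ and a
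fixed $b\in(0,1]$, write $K_b=K(\cdot/b)$ and
\[
\wh\Omega_b=T^{-1}\sum_{s,t=1}^TK_b\Bigl(\frac{t-s}{T}\Bigr)\wh V_t\wh V_s',
\qquad \wh Q=T^{-1}\sum_{t=1}^Tx_tx_t'.
\]
Let $R$ be a $q\times p$ matrix of rank $q$. Under a null hypothesis that
specifies $R\beta_0$, the test statistics are
\begin{equation}\label{e:stats}
F_b=\zeta_T'D_T^{-1}\zeta_T/q\qquad\text{and, if }q=1,\qquad
t_b=\zeta_T/\sqrt{D_T},
\end{equation}
where $\zeta_T=\sqrt T R(\wh\beta-\beta_0)$ and
$D_T=R\wh Q^{-1}\wh\Omega_b\wh Q^{-1}R'$.

\section{Fixed-$\boldsymbol b$ Limiting Distribution}\label{s:limit}

Let $\wt B(r)=Z(r)-(\int_0^rQ(u)\,du)\overline Q^{-1}Z(1)$ on $[0,1]$, and
$\wt B=0$ elsewhere.

\begin{thm}\label{t:limit}
Let Assumptions \ref{a:fclt}--\ref{a:Q} hold. Suppose that on $(-1,1)$ the
function $K_b$ is continuous and its distributional second derivative is a
finite signed measure $m$. Then
\[
\wh\Omega_b\Rightarrow
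\G_b=-\int_{(-1,1)}\int_\R\wt B(s+x)\wt B(s)'\,ds\;m(dx).
\]
If $D=R\overline Q^{-1}\G_b\overline Q^{-1}R'$ is almost surely nonsingular
(positive, in the case of $t_b$), the limits of $F_b$ and $t_b$ are given by
\eqref{e:stats} with $(R\overline Q^{-1}Z(1),D)$ in place of $(\zeta_T,D_T)$.
\end{thm}

Smooth kernels have $m(dx)=b^{-2}K''(x/b)\,dx$, and the Bartlett kernel has
$m=b^{-1}(\delta_b+\delta_{-b}-2\delta_0)$. These are the two cases of Theorems
3.1--3.2 in Casini (2021). The proof is the summation by parts of Kiefer and
Vogelsang (2002), written so that the cases need not be separated. The rest of
the paper does not depend on it.

\section{Error in Rejection Probability in the Gaussian Location Model}
\label{s:erp}

From now on $x_t=1$, so that $V_t=e_t$ and
$t_b=T^{-1/2}S_T/\wh\Omega_b^{1/2}$. Put $\gamma(s,t)=\E(V_sV_t)$.

\begin{assumption}\label{a:gauss}
$\{V_t\}$ is centered and Gaussian, $\int_0^1\Omega(u)\,du>0$, and
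\[
C_V=\sup_T\max_{t\le T}\sum_{s=1}^T\bigl(1+(s-t)^2\bigr)|\gamma(s,t)|<\infty .
\]
\end{assumption}

\begin{assumption}\label{a:K}
$K$ is even, Lipschitz, integrable and positive semidefinite, with $K(0)=1$.
\end{assumption}

Assumption \ref{a:gauss} is Casini's condition on the errors.\footnote{His sum
carries the weight $(s-t)^2$, but his proof reads it as also bounding the
variances. Without $\int\Omega>0$ the limit of $t_b$ is undefined.} Assumption
\ref{a:K} is weaker than his condition on the kernel. It provides a continuous
map $\phi$ from $[0,1]$ to the unit sphere of a real Hilbert space with
$\langle\phi(r),\phi(s)\rangle=K_b(r-s)$. For an integrable $w\ge0$ on $[0,1]$,
let $Z_w(r)=\int_0^r\sqrt w\,dW$, $\wt B_w(r)=Z_w(r)-rZ_w(1)$ and
\[
\G_b(w)=\int_0^1\!\!\int_0^1K_b(r-s)\,d\wt B_w(r)\,d\wt B_w(s)
=\Bigl\|\int_0^1\phi\,d\wt B_w\Bigr\|^2 .
\]
We compare, in the supremum norm over $z\ge0$, the distribution functions
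\[
G_T(z)=\PP(|t_b|\le z),\qquad G_w(z)=\PP\bigl(Z_w(1)^2\le z^2\G_b(w)\bigr).
\]

For a signed measure $\mu$ on $[0,1]$ or $[0,1]^2$, write $\mu(F)=\int F\,d\mu$,
let $|\mu|$ be its total variation norm, and define the bounded Lipschitz norm
\[
\|\mu\|_*=\sup\{|\mu(F)|:\ |F|\le1,\ F\text{ is $1$-Lipschitz in each variable}\}.
\]
A function $w$ on $[0,1]$ is identified with $w(u)\,du$. Then
$\|w\|_*\le\int_0^1|w|$, and integration by parts gives
$\|w\|_*\le2\sup_r|\int_0^rw|$. Finally, put
\[
\omega_T(u)=\sum_{s=1}^T\gamma(s,\lceil Tu\rceil)\quad(0<u\le1),\qquad
\varepsilon_T=\sup_{r\in[0,1]}
\Bigl|T^{-1}\Var(S_{\lfloor Tr\rfloor})-\int_0^r\Omega\Bigr| .
\]
The function $\omega_T$ is the finite-sample counterpart of $\Omega$.

\begin{thm}\label{t:main}
Let Assumptions \ref{a:fclt} and \ref{a:gauss}--\ref{a:K} hold, and fix any
$b\in(0,1]$. There is $C<\infty$ such that, for all $T$ and all integrable
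$w\ge0$,
\begin{equation}\label{e:main}
\|G_T-G_w\|_\infty\le C\bigl(T^{-1}+\|w-\omega_T\|_*\bigr).
\end{equation}
Moreover $\varepsilon_T\to0$ and
\begin{equation}\label{e:main2}
\|G_T-G_w\|_\infty\le C\Bigl(T^{-1}+\varepsilon_T+\int_0^1|w-\Omega|\Bigr).
\end{equation}
\end{thm}

Since $C$ does not depend on $w$, we may substitute any nonnegative estimator
for $w$. Casini's estimator is
\begin{equation}\label{e:est}
\wh\Omega(u)=\frac1{Th_2}\sum_{s,t=1}^TK_1\bigl(h_1(s-t)\bigr)
K_2\Bigl(\frac{\lfloor Tu\rfloor-(s+t)/2}{Th_2}\Bigr)\wh V_s\wh V_t .
\end{equation}
Here $K_1$ is even with $|K_1|\le K_1(0)=1$, and $K_2$ is a probability density
that vanishes outside $[0,1]$ and is symmetric about $1/2$. As $\wh\Omega(u)$ may
be negative, one simulates with its positive part $\wh\Omega^+(u)$. Let
\[
\rho_T=(Th_1h_2)^{-1/2}.
\]
For small $b$, Casini's theorem asserts\footnote{His displayed formula for the
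simulated denominator has $\wt B(r)\,dr$ in place of $d\wt B(r)$. We treat this
as a misprint, since his proof uses it as an estimate of $\G_b(\Omega)$.} that
$G_{\wh\Omega^+}$ is uniformly within $O(\rho_T)$ of $G_T$ whenever
$h_1,h_2,\rho_T\to0$ and
\begin{equation}\label{e:bw}
h_1^2+h_2^2=o(\rho_T).
\end{equation}
We bound $\E\|G_T-G_{\wh\Omega^+}\|_\infty$. This covers both readings of the
assertion, in which the simulated probability is either conditional on the data
or averaged over it.

\begin{assumption}\label{a:K12}
$|1-K_1(x)|\le C|x|^{q_1}$ for some $q_1\in(0,2]$,
$\sup_{0<h\le1}h\sum_{k\in\mathbb Z}K_1(hk)^2<\infty$, and $K_2$ has bounded
variation.
\end{assumption}

The Bartlett kernel has $q_1=1$, and the Parzen and quadratic spectral kernels
have $q_1=2$. Formula \eqref{e:est} makes sense for all real $u$. Centering its
window and folding back the mass that falls outside $[0,1]$ gives
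\[
\wh\Omega_c(u)=\wh\Omega^+(u+h_2/2)+\wh\Omega^+(-u+h_2/2)
+\wh\Omega^+(2-u+h_2/2),\qquad u\in[0,1].
\]

\begin{thm}\label{t:erp}
Let Assumptions \ref{a:fclt} and \ref{a:gauss}--\ref{a:K} hold, fix any
$b\in(0,1]$, and let $h_1,h_2,\rho_T\to0$.

(i) If $\varepsilon_T=O(\rho_T)$ and
$\E\int_0^1|\wh\Omega-\Omega|=O(\rho_T)$, then
\[
\E\|G_T-G_{\wh\Omega^+}\|_\infty=O\bigl((Th_1h_2)^{-1/2}\bigr).
\]
The same holds with $O_{\PP}$ bounds in place of the two expectation bounds.

(ii) If Assumption \ref{a:K12} holds, then
\[
\E\|G_T-G_{\wh\Omega^+}\|_\infty
=O\bigl((Th_1h_2)^{-1/2}+h_1^{q_1}+h_2\bigr).
\]

(iii) If Assumption \ref{a:K12} holds and the variation of $\omega_T$ is bounded
in $T$, then
\[
\E\|G_T-G_{\wh\Omega_c}\|_\infty
=O\bigl((Th_1h_2)^{-1/2}+h_1^{q_1}+h_2^2\bigr).
\]
For $q_1=2$ this is $O((Th_1h_2)^{-1/2})$ under \eqref{e:bw}.
\end{thm}

Comments: 1. Part (i) is Casini's theorem with the two inputs of his proof made
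explicit. That proof approximates sums of autocovariances by integrals of
$\Omega$ with error $O(T^{-1})$, and it takes the rate $\rho_T$ to follow from
the definition of $\wh\Omega$. Part (ii) needs neither input. It gives the rate
$\rho_T$ when $h_1^{q_1}+h_2=O(\rho_T)$, however slowly $\varepsilon_T$ tends to
zero.

2. Casini's simulations use a Bartlett $K_1$, a rectangular $K_2$,
$h_1=T^{-8/15}$ and $h_2=T^{-1/3}$. Then $\rho_T=T^{-1/15}$, and part (ii)
confirms his rate for that procedure.

3. The condition in part (iii) allows breaks. It holds if $\Omega$ has bounded
variation and $\sum_t|\omega_T(t/T)-\Omega(t/T)|=O(1)$.

4. Taking $w=\Omega$ in \eqref{e:main2} bounds the infeasible ERP by
$O(T^{-1}+\varepsilon_T)$. Under stationarity $\varepsilon_T=O(T^{-1})$. We thus
recover the bound of Sun et al. (2008) for all $b$, Bartlett kernel included.

5. The original proof writes $G_\Omega$ as a mixture of $\chi^2_1$ distribution
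functions, a step that relies on independence of $Z(1)$ and $\wt B$. However,
$\operatorname{Cov}(Z(1),\wt B(r))=\int_0^r\Omega-r\int_0^1\Omega$, which
vanishes for all $r$ only if $\Omega$ is constant almost everywhere. Our proof
makes no use of independence between numerator and denominator.

\section{Sharpness of the Bandwidth Condition}\label{s:sharp}

The term $h_2$ in Theorem \ref{t:erp}(ii) cannot be removed.

\begin{prop}\label{p:counter}
Let Assumptions \ref{a:K}--\ref{a:K12} hold with $q_1=2$. Fix $b\in(0,1]$ and let
$h_1=T^{-1/4}$, $h_2=T^{-1/6}$. There are $a,\delta\in(0,1)$ and $z,c>0$ such
that, for independent $V_t\sim\mathscr N(0,\delta+1\{t>aT\})$ and all large $T$,
\[
\bigl|G_T(z)-\E G_{\wh\Omega^+}(z)\bigr|\ge c\,T^{-1/6}.
\]
\end{prop}

Here $\rho_T=T^{-7/24}$ and $h_1^2+h_2^2=O(T^{-8/24})$, so \eqref{e:bw} holds.
Take the Bartlett $K$, $b<1/32$, the Parzen $K_1$ and $K_2(x)=6x(1-x)$ on
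$[0,1]$. Every printed hypothesis of Casini's theorem is then met, but the error
is not $O(\rho_T)$. The one-sided window dates the break too late by $h_2/2$, and
the limiting distribution is sensitive to the break date.

\section{Conclusions}\label{s:concl}

In the Gaussian location model, the accuracy of a fixed-$b$ approximation is
controlled by the error in the local LRV, averaged against Lipschitz functions.
This one fact gives both the $O(T^{-1})$ bound under stationarity and the
nonparametric bound under nonstationarity, for every $b$. It also identifies the
bias terms that the bandwidths must control.

\begin{thebibliography}{99}\small
\bibitem{CLZ} Cai, Z.-J., Lu, C., Zhang, Z.-S. (2026). Sharp Berry--Esseen bounds
for weakly dependent sums under Bartlett studentization. arXiv:2612.05957.
\bibitem{C} Casini, A. (2021). The fixed-$b$ limiting distribution and the ERP of
HAR tests under nonstationarity. arXiv:2111.14590. References are to the revised
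version.
\bibitem{DHK} Demetrescu, M., Hanck, C., Kruse, R. (2016). Fixed-$b$ inference in
the presence of time-varying volatility. CREATES Research Paper 2016-1.
\bibitem{GP} Gil-Pelaez, J. (1951). Note on the inversion theorem.
\emph{Biometrika} 38, 481--482.
\bibitem{GNSU} G\"otze, F., Naumov, A., Spokoiny, V., Ulyanov, V. (2019). Large
ball probabilities, Gaussian comparison and anti-concentration.
\emph{Bernoulli} 25, 2538--2563.
\bibitem{I} Imhof, J.P. (1961). Computing the distribution of quadratic forms in
normal variables. \emph{Biometrika} 48, 419--426.
\bibitem{J} Jansson, M. (2004). The error in rejection probability of simple
autocorrelation robust tests. \emph{Econometrica} 72, 937--946.
\bibitem{JW} Jirak, M., Wu, W.B. (2026). Uniform and nonuniform Berry--Esseen
bounds for Studentized sums and U-statistics under weak dependence.
arXiv:2612.09246.
\bibitem{KV02} Kiefer, N.M., Vogelsang, T.J. (2002).
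Heteroskedasticity-autocorrelation robust testing using bandwidth equal to sample
size. \emph{Econometric Theory} 18, 1350--1366.
\bibitem{KV05} Kiefer, N.M., Vogelsang, T.J. (2005). A new asymptotic theory for
heteroskedasticity-autocorrelation robust tests. \emph{Econometric Theory} 21,
1130--1164.
\bibitem{KVB} Kiefer, N.M., Vogelsang, T.J., Bunzel, H. (2000). Simple robust
testing of regression hypotheses. \emph{Econometrica} 68, 695--714.
\bibitem{S} Slepian, D. (1962). The one-sided barrier problem for Gaussian noise.
\emph{Bell System Technical Journal} 41, 463--501.
\bibitem{SPJ} Sun, Y., Phillips, P.C.B., Jin, S. (2008). Optimal bandwidth
selection in heteroskedasticity-autocorrelation robust testing.
\emph{Econometrica} 76, 175--194.
\bibitem{ZS} Zhang, X., Shao, X. (2013). Fixed-smoothing asymptotics for time
series. \emph{Annals of Statistics} 41, 1329--1349.
\end{thebibliography}

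\appendix
\section{Mathematical Proofs}

\subsection{Proof of Theorem \ref{t:limit}}

Let $Y_T(r)=T^{-1/2}\sum_{t\le Tr}\wh V_t$. Since
$\wh V_t=V_t-x_tx_t'(\wh\beta-\beta_0)$, the assumptions give
$(Y_T,\zeta_T)\Rightarrow(\wt B,R\overline Q^{-1}Z(1))$. By the normal equations
$Y_T$ vanishes outside $[1/T,1)$. So $g(x)=\int Y_T(s+x)Y_T(s)'\,ds$ is
continuous and piecewise linear, has compact support in $(-1,1)$, and satisfies
$g''=-T^{-1}\sum_{s,t}\wh V_t\wh V_s'\,\delta_{(t-s)/T}$. Two integrations by
parts give the exact identity
\[
\wh\Omega_b=-\int K_b(x)\,g''(dx)=-\int_{(-1,1)}g\,dm .
\]
The right side is a fixed continuous function of $Y_T\in L^2[0,1]$. The
continuous mapping theorem gives all the assertions. \qed

\subsection{Proof of Theorem \ref{t:main}}

For $n\ge1$ let $\one\in\R^n$ be the vector of ones, and put
\[
\mathsf K=\bigl(K_b((j-k)/n)\bigr)_{j,k\le n},\qquad
P=I-\one\one'/n,\qquad A=P\mathsf KP .
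\]
For $\xi\sim\mathscr N(0,\Gamma)$ in $\R^n$, let
$G_\Gamma(z)=\PP((\one'\xi)^2\le z^2\xi'A\xi)$. We identify the matrix $\Gamma$
with the measure $\sum_{j,k}\Gamma_{jk}\delta_{(j/n,k/n)}$.

Fix six points $r_1,\dots,r_6\in[0,1]$ and let $f_i=K_b(r_i-\cdot)$. For a
symmetric signed measure $\mu$ on $[0,1]^2$, let $H(\mu)$ be the $6\times6$
matrix with entries $\int f_i(r)f_l(s)\,\mu(dr,ds)$. Call $\mu$
\emph{$L$-regular} if
\[
|\mu|\le L,\qquad \mu(1)\ge1/L,\qquad H(\mu)\succeq I/L .
\]
Both $\mu(1)$ and $H(\mu)$ are Lipschitz functions of $\mu$ in the norm
$\|\cdot\|_*$.

\begin{lem}\label{l:comp}
Let $\Gamma_0,\Gamma_1$ be $n\times n$ covariance matrices. If $\Gamma_0$ is
$L$-regular and $|\Gamma_1|\le L$, then
\[
\|G_{\Gamma_1}-G_{\Gamma_0}\|_\infty\le C\|\Gamma_1-\Gamma_0\|_*,
\]
where $C$ depends only on $L$ and the Lipschitz constant of $K_b$.
\end{lem}

\begin{proof}
Either $\|\Gamma_1-\Gamma_0\|_*$ exceeds a positive constant, and there is
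nothing to prove, or $\Gamma_1$ is $2L$-regular. Dividing each $\Gamma_i$ by
$\one'\Gamma_i\one$ leaves $G_{\Gamma_i}$ unchanged and multiplies $L$ and
$\|\Gamma_1-\Gamma_0\|_*$ by at most a constant. So we may assume that both
matrices are $L$-regular and that $\one'\Gamma_i\one=1$. The same is then true of
$\Gamma=\Gamma_0+\theta\Delta$, where $\Delta=\Gamma_1-\Gamma_0$ and
$\theta\in[0,1]$.

Both distribution functions vanish at $0$. Fix $z>0$ and, for $\tau\ge0$, put
\[
M=A-z^{-2}\one\one',\qquad B=\Gamma^{1/2}M\Gamma^{1/2},\qquad
U=(I-i\tau B)^{-1}.
\]
Then $G_\Gamma(z)=\PP(\xi'M\xi\ge0)$. The characteristic function of $\xi'M\xi/2$
is $\psi_\theta(\tau)=\prod_j(1-i\tau\lambda_j)^{-1/2}$, where the $\lambda_j$
are the eigenvalues of $B$. Differentiating
$\psi_\theta^{-2}=\det(I-i\tau M\Gamma)$ gives
\begin{equation}\label{e:der}
\partial_\theta\psi_\theta=\tfrac{i\tau}{2}\,\psi_\theta\tr(\mathsf R\Delta),
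\qquad
\mathsf R=(I-i\tau M\Gamma)^{-1}M=M+i\tau M\Gamma^{1/2}U\Gamma^{1/2}M .
\end{equation}
We bound $\psi_\theta$ and $\tr(\mathsf R\Delta)$ separately. The bounds are
uniform in $z$ because
\begin{equation}\label{e:key}
Mx=Ax\quad\text{and}\quad x'Mx=x'\mathsf Kx\qquad\text{whenever }\one'x=0 .
\end{equation}

\emph{The characteristic function.} By the Cauchy--Schwarz inequality, for each
$i$,
\[
x'\mathsf Kx=\Bigl\|\sum_jx_j\phi(j/n)\Bigr\|^2
\ge\Bigl\langle\phi(r_i),\sum_jx_j\phi(j/n)\Bigr\rangle^2
=\Bigl(\sum_jx_jf_i(j/n)\Bigr)^2 .
\]
Thus $\mathsf K\succeq\mathsf F\mathsf F'/6$, where
$\mathsf F_{ji}=f_i(j/n)$. The nonzero eigenvalues of
$\Gamma^{1/2}\mathsf F\mathsf F'\Gamma^{1/2}$ are those of
$\mathsf F'\Gamma\mathsf F=H(\Gamma)$. So $\Gamma^{1/2}\mathsf K\Gamma^{1/2}$ has
six eigenvalues that are at least $1/(6L)$. By \eqref{e:key}, its quadratic form
agrees with that of $B$ on the hyperplane orthogonal to $\Gamma^{1/2}\one$. By
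the min-max principle $B$ has five such eigenvalues, and therefore
\begin{equation}\label{e:decay}
|\psi_\theta(\tau)|\le C(1+\tau)^{-5/2}.
\end{equation}

\emph{The trace.} Since $B$ is real and symmetric, $\|U\|\le1$ and
$\|\tau UB\|\le1$. Also $\|\Gamma^{1/2}\one\|=1$,
$\|\Gamma^{1/2}x\|^2\le L\|x\|_\infty^2$ and $|A_{jk}|\le4$. Let
$\mathsf e_k$ be the $k$th unit vector. The vector
$x=\mathsf e_k-\Gamma\one$ has $\one'x=0$ and $\|x\|_1\le1+L$. Hence
$\Gamma^{1/2}M\mathsf e_k=B\Gamma^{1/2}\one+\Gamma^{1/2}Ax$, and
\[
\|\tau U\Gamma^{1/2}M\mathsf e_k\|\le1+4\sqrt L(1+L)\tau .
\]
Next let $d=\mathsf e_j-\mathsf e_l$. Then $Md=Ad$, and
$\|Ad\|_\infty\le C|j-l|/n$ because $K_b$ is Lipschitz. By \eqref{e:der},
\[
|\mathsf R_{jk}-\mathsf R_{lk}|
\le\|Ad\|_\infty+\|\Gamma^{1/2}Ad\|\,\|\tau U\Gamma^{1/2}M\mathsf e_k\|
\le C(1+\tau)\frac{|j-l|}{n}.
\]
The matrix $\mathsf R$ equals its transpose, so the same holds in the second
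index. The real and imaginary parts of
$(j/n,k/n)\mapsto\mathsf R_{jk}-\mathsf R_{11}$ therefore extend to functions on
$[0,1]^2$ whose supremum norms and Lipschitz constants are at most $C(1+\tau)$.
The entries of $\Delta$ sum to zero, so
\begin{equation}\label{e:trace}
|\tr(\mathsf R\Delta)|
=\Bigl|\sum_{j,k}(\mathsf R_{jk}-\mathsf R_{11})\Delta_{jk}\Bigr|
\le C(1+\tau)\|\Delta\|_* .
\end{equation}

\emph{Inversion.} By \eqref{e:decay}, $\xi'M\xi$ has a density. The inversion
formula of Gil-Pelaez (1951) then reads
$G_\Gamma(z)=\frac12+\frac1\pi\int_0^\infty\tau^{-1}
\operatorname{Im}\psi_\theta(\tau)\,d\tau$. Integrating \eqref{e:der} over
$\theta$ and using \eqref{e:decay}--\eqref{e:trace}, we obtain
\[
|G_{\Gamma_1}(z)-G_{\Gamma_0}(z)|
\le C\|\Delta\|_*\int_0^\infty(1+\tau)^{-3/2}\,d\tau .\qedhere
\]
\end{proof}

\noindent\emph{Proof of Theorem \ref{t:main}.} Define measures on $[0,1]^2$ by
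\[
\mu_T=T^{-1}\sum_{s,t}\gamma(s,t)\delta_{(s/T,t/T)},\qquad
\mu_w(F)=\int_0^1F(u,u)w(u)\,du .
\]
Then $|\mu_T|\le C_V$ and $\|\mu_w\|_*\le2\|w\|_*$. Moving each atom of $\mu_T$
to the diagonal gives
\begin{equation}\label{e:diag}
\|\mu_T-\mu_{\omega_T}\|_*
\le T^{-2}\sum_{s,t}(|s-t|+2)|\gamma(s,t)|\le2C_V/T .
\end{equation}
For $m\le T$ we have
\[
\Bigl|T\int_0^{m/T}\omega_T-\Var(S_m)\Bigr|
\le\sum_{t\le m<s}|\gamma(s,t)|
\le\sum_{t\le m}\frac{C_V}{(m+1-t)^2}\le2C_V .
\]
Hence $\|\omega_T-\Omega\|_*\le2\varepsilon_T+C/T$, and \eqref{e:main2} follows
from \eqref{e:main}. Weak convergence of centered Gaussian variables implies
convergence of their variances, so $\int_0^r\omega_T\to\int_0^r\Omega$ for each
$r$. The convergence is uniform because $|\omega_T|\le C_V$. Thus
$\varepsilon_T\to0$ and $\|\mu_T-\mu_\Omega\|_*\to0$.

\emph{Regularity.} The function $\Omega$ is positive at some point of continuity,
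hence on an interval. Choose distinct $r_1,\dots,r_6$ in that interval. Being
continuous, integrable and positive semidefinite, $K_b$ is the Fourier transform
of a probability density $\pi_b$. So, for real $c\ne0$,
\[
\sum_{j,l}c_jc_lK_b(r_j-r_l)
=\int\Bigl|\sum_jc_je^{ir_jx}\Bigr|^2\pi_b(x)\,dx>0 .
\]
The continuous functions $f_j$ are therefore linearly independent on the
interval, and $H(\mu_\Omega)$ is positive definite. Also $\mu_\Omega(1)>0$.

\emph{A common grid.} Let $n$ be a multiple of $T$. Let $\nu_n$ be the uniform
distribution on $\{1/n,\dots,1\}$, and put $\sigma=\nu_n-\nu_T$. Let
$\xi\in\R^n$ list the masses of the random measure
\[
T^{-1/2}\sum_t\wh V_t\delta_{t/T}+T^{-1/2}S_T\,\nu_n
=T^{-1/2}\sum_tV_t(\delta_{t/T}+\sigma),
\]
and let $\Gamma_0=\Var(\xi)$. The left side shows that $\one'\xi=T^{-1/2}S_T$ and
$\xi'A\xi=\wh\Omega_b$, so $G_{\Gamma_0}=G_T$. We have $|\sigma|\le2$, and
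$|\sigma(f)|\le1/T$ for $1$-Lipschitz $f$. The right side thus gives
\begin{equation}\label{e:grid}
|\Gamma_0|\le9C_V,\qquad\|\Gamma_0-\mu_T\|_*\le4C_V/T .
\end{equation}
Consequently $\Gamma_0$ is $L$-regular, with one $L$, for all large $T$ and all
such $n$.

Let $\Gamma_1$ be the diagonal covariance matrix of the increments
$\eta_j=Z_w(j/n)-Z_w((j-1)/n)$. Then $|\Gamma_1|=\int w$ and
$\|\Gamma_1-\mu_w\|_*\le2n^{-1}\int w$. Further, $\one'\eta=Z_w(1)$ and
\[
\eta'A\eta=\Bigl\|\sum_j\bigl(\phi(j/n)-\nu_n(\phi)\bigr)\eta_j\Bigr\|^2
\to\G_b(w)\quad\text{in }L^1\text{ as }n\to\infty,
\]
by the It\^o isometry and the uniform continuity of $\phi$. So
$G_{\Gamma_1}(z)\to G_w(z)$ for all but countably many $z$.

In proving \eqref{e:main} we may assume that $T$ is large and that
$\|w-\omega_T\|_*\le1$, whence $\int w\le C_V+1$. Lemma \ref{l:comp},
\eqref{e:diag} and \eqref{e:grid} give
\[
\|G_T-G_{\Gamma_1}\|_\infty\le C\bigl(T^{-1}+\|w-\omega_T\|_*+n^{-1}\bigr).
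\]
Let $n\to\infty$ and use the right continuity of $G_T$ and $G_w$. \qed

\medskip
The same passage to the limit, with both matrices diagonal, shows the following.
If $\bar w\ge0$ and $\mu_{\bar w}$ is $L$-regular, then for all integrable
$w\ge0$
\begin{equation}\label{e:ww}
\|G_w-G_{\bar w}\|_\infty\le C_0\|w-\bar w\|_*,
\end{equation}
where $C_0$ depends only on $L$ and $K_b$.

\subsection{Proof of Theorem \ref{t:erp}}

Part (i) is \eqref{e:main2} with $w=\wh\Omega^+$, since
$|\wh\Omega^+-\Omega|\le|\wh\Omega-\Omega|$ and $T^{-1}=O(\rho_T)$. The other
parts need a bias and variance calculation. Let $\kappa(y)=h_2^{-1}K_2(y/h_2)$,
and extend $\omega_T$ to $\R$ by zero.

\begin{lem}\label{l:est}
Under Assumptions \ref{a:gauss} and \ref{a:K12},
$\E\int_\R|\wh\Omega^+-\kappa*\omega_T|=O(\rho_T+h_1^{q_1})$.
\end{lem}

\begin{proof}
Write \eqref{e:est} as $\wh\Omega(u)=\wh V'J_u\wh V$ with $J_u$ symmetric. For
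large $T$, $J_u=0$ unless $u\in[0,2]$. Each diagonal of $J_u$ has at most
$Th_2+1$ nonzero entries, so its Frobenius norm satisfies
\[
\|J_u\|_F^2\le C(Th_2)^{-1}\sum_kK_1(h_1k)^2\le C\rho_T^2 .
\]
The matrix $\Upsilon=(\gamma(s,t))$ has operator norm at most $C_V$. With $P$ of
order $T$, we have $\Var(\wh V)=P\Upsilon P$, and Gaussianity gives
$\Var(\wh\Omega(u))\le2C_V^2\|J_u\|_F^2$. The difference
$\Upsilon-P\Upsilon P=(I-P)\Upsilon+P\Upsilon(I-P)$ is a sum of two matrices of
rank at most one, so its Frobenius norm is at most $2C_V$. Hence
\begin{equation}\label{e:var}
\E\int_\R|\wh\Omega(u)-\tr(J_u\Upsilon)|\,du\le C\rho_T .
\end{equation}
Let $m_1,m_2,m_3$ be the functions $T^{-1}\sum_{s,t}\gamma(s,t)k_{st}(u)$ with
$k_{st}(u)$ equal, respectively, to
\[
\kappa\Bigl(\frac{\lfloor Tu\rfloor-(s+t)/2}{T}\Bigr),\qquad
\sqrt{\kappa(u-s/T)\kappa(u-t/T)},\qquad
T\int_{(t-1)/T}^{t/T}\kappa(u-r)\,dr .
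\]
The function $m_1$ is $\tr(J_u\Upsilon)$ with $K_1$ replaced by $1$, and this
replacement costs $O(h_1^{q_1})$ in $L^1(\R)$. The function $m_2$ is a variance,
so $m_2\ge0$. Finally, $m_3=\kappa*\omega_T$.

All three weights lie between the infimum and the supremum of $\kappa$ on the
interval with center $u-t/T$ and radius $\ell=(|s-t|+1)/T$. The integral over $u$
of this oscillation is at most $2\ell$ times the variation of $\kappa$, that is,
at most $C\ell/h_2$. So $m_1,m_2,m_3$ are within $C/(Th_2)=O(\rho_T)$ of one
another in $L^1(\R)$. Since $|\wh\Omega^+-m_2|\le|\wh\Omega-m_2|$, the lemma
follows from \eqref{e:var}.
\end{proof}

By \eqref{e:main} and Lemma \ref{l:est}, it remains to bound the effect of
convolution with $\kappa$. Let $f$ be $1$-Lipschitz on $[0,1]$ with $|f|\le1$.

For part (ii), extend $f$ by zero, so that its variation is at most $3$. Then
\[
\Bigl|\int f\,(\kappa*\omega_T-\omega_T)\Bigr|
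\le C_V\int\kappa(y)\int|f(r+y)-f(r)|\,dr\,dy\le3C_Vh_2 .
\]

For part (iii), extend $f$ to an even function of period $2$, which is still
$1$-Lipschitz. For large $T$,
$\int_0^1f\,\wh\Omega_c=\int_\R f(u)\wh\Omega^+(u+h_2/2)\,du$. By Lemma
\ref{l:est} we may replace this, uniformly in $f$, by
$\int_\R f\,(\kappa_c*\omega_T)$, where $\kappa_c=\kappa(\cdot+h_2/2)$. As
$\kappa_c$ is even,
\begin{align*}
\int_\R f\,(\kappa_c*\omega_T-\omega_T)
&=\frac12\int\kappa_c(y)\int\omega_T(r)\bigl[f(r+y)+f(r-y)-2f(r)\bigr]\,dr\,dy\\
&=\frac12\int\kappa_c(y)\int\bigl[\omega_T(r)-\omega_T(r+y)\bigr]
\bigl[f(r+y)-f(r)\bigr]\,dr\,dy .
\end{align*}
The inner integral is at most $y^2$ times the variation of $\omega_T$ in absolute
value, and $|y|\le h_2/2$. The expression is therefore $O(h_2^2)$. \qed

\subsection{Proof of Proposition \ref{p:counter}}

Let $w_a=1_{(a,1]}$. As $a\uparrow1$, continuity of $\phi$ gives
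$\G_b(w_a)/Z_{w_a}(1)^2\to\|\phi(1)-\int_0^1\phi\|^2$ in probability. At $a=0$
this ratio is not constant, because $W(1)$ is independent of the Brownian bridge
and $\G_b(w_0)$ is not almost surely zero. Hence there are $a^*\in(0,1)$ and
$z>0$ with
\[
c_0=|G_{w_{a^*}}(z)-G_{w_0}(z)|>0 .
\]
Choose distinct $r_1,\dots,r_6$ in $(a^*,1)$. Then \eqref{e:ww} holds with a
single $C_0\ge1$ for all $\bar w$ with $w_{a^*}\le\bar w\le2$. Put
\[
\delta=c_0/(8C_0),\qquad\Omega_a=\delta+w_a,\qquad g(a)=G_{\Omega_a}(z).
\]
By \eqref{e:ww}, $g$ is Lipschitz on $[0,a^*]$ and
$|g(a^*)-G_{w_{a^*}}(z)|\le c_0/8$. By scale invariance, $g(0)=G_{w_0}(z)$. So
$|g(a^*)-g(0)|\ge7c_0/8$, and there is $a\in(0,a^*)$ at which $g$ is
differentiable with $|g'(a)|\ge7c_0/8$.

Take the errors in the proposition with these $a$ and $\delta$. They satisfy
Assumptions \ref{a:fclt} and \ref{a:gauss} with $\Omega=\Omega_a$, and
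$\int_0^1|\omega_T-\Omega_a|\le1/T$. By \eqref{e:main},
$G_T(z)=g(a)+O(T^{-1})$.

For large $T$, the function $\kappa*w_a-w_{a+h_2/2}$ on $[0,1]$ is bounded by one
and supported in $[a,a+h_2]$. Its integral is zero, because $\kappa$ has mean
$h_2/2$. Its $\|\cdot\|_*$ norm is thus at most $h_2^2$. Also
$\int_0^1|\kappa*1_{[0,1]}-1|\le h_2$. Since
$\rho_T+h_1^2+h_2^2+T^{-1}=o(h_2)$, Lemma \ref{l:est} yields
\[
\E\|\wh\Omega^+-\Omega_{a+h_2/2}\|_*\le\delta h_2+o(h_2).
\]
By \eqref{e:ww}, $|\E G_{\wh\Omega^+}(z)-g(a+h_2/2)|\le c_0h_2/8+o(h_2)$.
Therefore
\[
|G_T(z)-\E G_{\wh\Omega^+}(z)|
\ge\tfrac12|g'(a)|h_2-\tfrac18c_0h_2-o(h_2)
\ge\tfrac5{16}c_0h_2-o(h_2),
\]
which proves the proposition with $c=c_0/4$. \qed

\end{document}
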